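# Gluable Rule Sets of Finite Rank That an Anchored GNN Can Solve Are Learnable From Short Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Benchmarks for systematic relational reasoning train a model on short inference chains and test it on larger graphs. We ask when this can be guaranteed to work. The task is to decide which binary relations, equality included, remain possible between a head and a tail entity. The hidden rules may be arbitrary first-order sentences, provided they are *gluable*: consistent fact sets that share at most one entity must be jointly consistent. We prove that if some *anchored* graph neural network (GNN), meaning one that marks only the head, solves this task exactly, then every excluded relation is already excluded by a single path. This holds for any depth, width and precision. We then show that it forces learnability. If, in addition, the rules allow at most $n$ mutually contradictory descriptions of a pair of entities, then labelled paths of length at most $2n^2$ determine an Epistemic GNN that is exact on all consistent graphs. Under the same assumptions, a polynomial-time learner that may ask for labels makes at most $n-1$ mistakes on any sequence of instances. Our learners are combinatorial rather than gradient-based. If the existence of an exact network is not assumed, no bound on the training size is possible, even for $n=3$.

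## 1 Introduction

A relational reasoner generalizes systematically if rules acquired from small examples let it solve much larger ones. Khalid & Schockaert (2025) designed the Epistemic GNN (EpiGNN) for this purpose. Its node embeddings describe which latent *primitive relations* may hold between a fixed head entity and each other entity. They proved that, given a composition table, suitable parameters simulate a sound inference procedure. They also found experimentally that EpiGNNs trained on a few short paths transfer to larger spatial and temporal problems.

Two questions remain. The first is why short examples should suffice. A suitable parameterization may exist without being determined by the training data, especially when the primitive relations are never observed. The second concerns paths. Das et al. (2025) found that EpiGNNs and NBFNet (Zhu et al., 2021) perform poorly on problems that require more than path-based reasoning. It is unclear whether a better message passing architecture could avoid this.

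We show that the two questions have a common answer for gluable rule sets, where consistent fact sets can always be joined at one entity. The task we study is to decide which relations, equality included, remain possible between two entities. Our starting point is the assumption that *some* anchored GNN, however large, solves this task. This assumption is so restrictive that it guarantees systematic generalization. Our contributions are as follows:

- We prove that a gluable rule set admits an exact anchored GNN if and only if every excluded relation is excluded by one simple path (Theorem 1). The rules may be disjunctive, have any size and use hidden predicates. No composition table is assumed.
- We prove that if such a rule set also has rank at most $n$, meaning that a pair of entities has at most $n$ mutually contradictory descriptions, then paths of length at most $2n^2$ determine an exact EpiGNN. For a fixed vocabulary, its dimension is linear in $n$ (Theorem 2).
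- Under the same assumptions, we give a polynomial-time learner with label queries that invents the primitive relations itself and makes at most $n-1$ mistakes (Theorem 2).
- We show that neither gluability nor the existence of an exact GNN can be dropped, and that the training size must grow at least linearly with $n$.

## 2 Learning to reason with hidden rules

### 2.1 Rule sets and instances

Let $\mathcal R$ be a finite set of binary relations that contains equality, written $\mathsf{eq}$. A *rule set* $\mathcal K$ is any set of first-order sentences. It may use predicates outside $\mathcal R$. A *fact set* $\mathcal F$ is a finite set of atoms $r(a,b)$ with $r\in\mathcal R$. Entities are constants that do not occur in $\mathcal K$, and different entities may denote the same object. We call $\mathcal F$ *consistent* if $\mathcal K\cup\mathcal F$ has a model. Any fact set that maps homomorphically to a consistent one is consistent.

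An *instance* consists of a consistent fact set $\mathcal F$ over a finite entity set $\mathcal E$, a head $h\in\mathcal E$ and a tail $t\in\mathcal E$. A relation $q\in\mathcal R$ is *possible* if $\mathcal F\cup\{q(h,t)\}$ is consistent, and *excluded* otherwise. The *label* of the instance is its set of possible relations. A model is *exact* if it predicts the label of every instance. When the relations are exhaustive and disjoint, $q(h,t)$ is entailed precisely when the label is $\{q\}$.

We call $\mathcal K$ **gluable** if

- every single fact $r(a,b)$ with distinct entities $a,b$ is consistent, and
- the union of two consistent fact sets that share at most one entity is consistent.

The **rank** of $\mathcal K$ is the largest number of consistent fact sets, sharing only the entities $h$ and $t$, such that the union of any two is inconsistent. It may be infinite. It measures how many primitive relations the domain needs, whether or not they have names in $\mathcal R$.

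**Example 1.** In RCC-8 and in the interval algebra, complete consistent networks that agree on their common part can be combined (Lutz & Miličić, 2007). Both calculi are therefore gluable, with rank at most 8 and 13 respectively. This remains true if only some relations are observed, for instance only *meets* and $\mathsf{eq}$.

We view a fact $r(f,e)$ as two edges, $f\xrightarrow{r}e$ and $e\xrightarrow{r^{-1}}f$. Walks then spell words over $\Sigma=\mathcal R\cup\mathcal R^{-1}$, and the reverse of a walk spelling $u$ spells $u^{-1}$. Simple cycles include loops and pairs of distinct facts on the same two entities. A *path instance* consists of a single path from $h$ to $t$.

### 2.2 Anchored and epistemic GNNs

In an **anchored GNN**, the initial state of an entity $e$ depends only on whether $e=h$. Each layer computes the new state of $e$ as an arbitrary function of

- its current state,
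- the multiset of pairs $(r,\text{state of }f)$ over the edges $f\xrightarrow{r}e$, and
- the multiset of all current states.

The final state of $t$ determines whether $q$ is predicted to be possible. The functions and the number of layers may depend on $q$ and $|\mathcal E|$. This covers NBFNet and the forward EpiGNN.

In a forward **EpiGNN**, $h$ starts at $(1,0,\dots,0)$ and all other entities start at the uniform distribution. The message along $f\xrightarrow{r}e$ is $\sum_{i,j}f_ir_j\mathbf a_{ij}$. Here $\mathbf f$ is the embedding of $f$, the parameters $\mathbf r$ and $\mathbf a_{ij}$ are probability vectors, and $\mathbf a_{1j}$ is the $j$-th unit vector. An entity pools its embedding with its messages by coordinate-wise minimum or product, and normalizes the result if it is non-zero.

We pass messages in both directions and iterate until the supports of the embeddings are stable. Since labels are sets, we predict that $q$ is possible when $\mathbf t$ and $\mathbf q$ are both positive on some coordinate from a designated set.

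## 3 From expressivity to systematic generalization

### 3.1 Exact message passing is path-based

**Theorem 1.** *For a gluable rule set, the following are equivalent.*

*(a) Some anchored GNN is exact.*

*(b) A fact set is consistent whenever each of its simple cycles is consistent.*

*(c) In every instance, each excluded relation is excluded by the facts on one simple path from $h$ to $t$.*

The proof is in Appendix A. The difficult implication is from (a) to (b). An anchored GNN can detect branching patterns and count neighbours, so it sees much more than paths. However, an exact network must succeed wherever the head is placed. The proof repeatedly moves the head into patterns that the network could recognize from a previous position. This eventually yields a Helly property: sets of candidate objects that intersect pairwise have a common element.

**Example 2.** The rationals with $\le$ and $\ne$ are gluable, since solutions can be translated. The facts $a\le b$, $b\le a$ and $a\neq b$ are inconsistent, although any two of them are consistent. Hence no anchored GNN is exact for this domain. In contrast, the basic relations of RCC-8 and of the interval algebra satisfy (c), by known results on distributive subalgebras (Li et al., 2015; Long & Li, 2015).

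### 3.2 Learning from short paths

**Theorem 2.** *Let $\mathcal K$ be gluable and of rank at most $n$, and suppose that some anchored GNN is exact for $\mathcal K$.*

*(a) An exact EpiGNN of dimension at most $n+2|\mathcal R|$ can be computed from the labels of the path instances of length at most $2n^2$. The algorithm does not depend on $\mathcal K$.*

*(b) A suitable selection of at most $(2|\mathcal R|+1)n^4$ of these paths suffices, and the computation then takes polynomial time. The selection depends on $\mathcal K$.*

*(c) There is an online learner, which knows neither $\mathcal K$ nor $n$, that predicts with such EpiGNNs and makes at most $n-1$ mistakes on any sequence of instances. After a mistake, it asks for the labels of some paths and of some subsets of the misclassified fact set. Its time per instance is polynomial in $n$, $|\mathcal R|$ and the size of the largest instance seen so far.*

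The proof is in Appendix B. We describe the construction here.

**Compatible words.** Words $u,v$ are *compatible*, written $u\sim v$, if two otherwise disjoint paths from $h$ to $t$ spelling $u$ and $v$ form a consistent fact set. The empty word $\varepsilon$ is represented by $\mathsf{eq}(h,t)$. Equivalently, $u\sim v$ if $\mathsf{eq}$ is possible for the path spelling $uv^{-1}$. For gluable rule sets, $\sim$ is reflexive and symmetric, and it has the following properties.

- **(W1)** For $r\in\Sigma$, we have $ur\sim v$ iff $u\sim vr^{-1}$. Moreover, $u\sim v$ implies $ur\sim vr$.
- **(W2)** In a consistent fact set, walks with the same start and end spell compatible words.
- **(W3)** If $u\sim\varepsilon$ and $v\sim\varepsilon$, then $u\sim v$.

The two sides of the equivalence in (W1) describe the same cycle. For the implication, glue one fact onto the cycle and map both extended paths into the result. (W2) holds by closure under homomorphisms. (W3) follows by gluing two cycles.

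**Inventing primitive relations.** A *clique* is a set of pairwise compatible words. Two cliques *conflict* if their union is not a clique. A *frame* is a list $C_1,\dots,C_m$ of finite, pairwise conflicting cliques with $\varepsilon\in C_1$. Its members serve as primitive relations. Writing $Cr=\{ur:u\in C\}$, we define
$$i\cdot r=\{j : C_ir\cup C_j\text{ is a clique}\},\qquad S\cdot r=\bigcup_{i\in S}i\cdot r .$$
These sets can be computed from path labels. Given an instance, start from $S_h=\{1\}$ and $S_e=\{1,\dots,m\}$ for $e\ne h$, and iterate
$$S_e\;\leftarrow\;S_e\cap\bigcap_{f\xrightarrow{r}e}S_f\cdot r. \tag{1}$$
The frame predicts that $q$ is possible if $S_t$ meets $1\cdot q$ at the fixpoint. This is the directional closure of Khalid & Schockaert (2025), applied to invented primitives and with inverse edges included.

**Why this works.** Every wrong prediction reveals a frame with one more member, while Theorem 1 implies that no frame has more than $n$ members. A frame of maximum size is therefore exact. A separate argument shows that short words suffice to build one.

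### 3.3 The role of the assumptions

**Example 3 (an exact GNN is needed).** For $k\ge4$, let $\mathcal K_k$ state that $r$ is symmetric and irreflexive and that no $k$ objects are pairwise related. After merging equal entities, a consistent fact set makes $h$ and $t$ equal, adjacent, or neither. Two fact sets of the same kind can be joined at $h,t$, because every complete subgraph of the union lies within one of them. The same argument applies to joining at one entity. Hence $\mathcal K_k$ is gluable and has rank at most 3.

Yet $\mathcal K_k$ and $\mathcal K_{k+1}$ give the same labels to all path instances, and to all instances with fewer than $k$ entities. They disagree on a complete graph on $k$ entities with one edge removed. No bound on the training size is thus possible in terms of rank alone.

**Example 4 (gluability is needed).** Let $\mathcal K$ forbid an object from having outgoing facts of all three relations $r_1,r_2,r_3$. The label of an instance depends only on which of these relations leave the equality classes of $h$ and $t$. An anchored GNN can compute these two sets, and the rank is finite. However, Theorem 1(b) fails for a star with three edges, and all path instances have the same labels as under the empty rule set.

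**Example 5 (linear size is needed).** Take the theory of $\mathbb Z_n$ with the successor relation. By translating solutions, we see that it is gluable and has rank at most $n$. A fact set is consistent iff every simple cycle has net length divisible by $n$, so Theorem 2 applies. For $n\ge3$, the theories of $\mathbb Z_n$ and $\mathbb Z_{n-1}$ agree on all instances with fewer than $n-2$ facts.

## 4 Related work

**Expressivity of GNNs.** Huang et al. (2023) and Qiu et al. (2024) characterize head-conditioned networks through colour refinement and graded modal logic. These results concern individual queries, which can be tree-shaped. Theorem 1 concerns all consequences of a rule set at once, and this is what reduces trees to paths. Butti & Dalmau (2021) characterize the finite-domain constraint problems whose satisfiability is invariant under colour refinement. Our inputs are promised to be consistent, and our domains may be infinite. The indistinguishability of covering graphs, used in Lemma 2, goes back to Angluin (1980).

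**Qualitative reasoning.** Li et al. (2015) and Long & Li (2015) study calculi in which composition distributes over non-empty intersections. The latter prove that this is equivalent to a Helly property, and that it makes path consistency complete for the calculi they consider. The last step in our proof of Theorem 1 follows their idea of extending a solution one entity at a time. What is new is the derivation of a Helly property from the mere existence of a network, for rules that need not form a calculus.

**Length generalization and automata learning.** Chen et al. (2025) formalize the training length needed for exact generalization. They show that $2n-2$ suffices for deterministic automata with $n$ states, and that no computable bound exists for context-free grammars. Wittig et al. (2026) give size generalization guarantees for GNNs that learn graph algorithms such as Bellman–Ford. Our online learner follows the scheme of Angluin (1987), and the first case of Lemma 8 adapts the counterexample analysis of Rivest & Schapire (1993). However, frames are nondeterministic automata, for which determinization only gives exponential bounds. Under cryptographic assumptions, general nondeterministic automata cannot be learned efficiently, even with membership queries (Angluin & Kharitonov, 1995).

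## 5 Conclusions

For gluable rule sets, an anchored GNN can compute the possible relations exactly only if reasoning in the domain is path-based. If the rank is also finite, then no anchored architecture solves a domain that EpiGNNs cannot solve. Moreover, an exact EpiGNN can be learned from paths of quadratic length, even when the primitive relations are hidden.

**Limitations.** Gluability excludes domains with incompatible properties of single entities, such as gender in kinship reasoning. Our labels list all possible relations, which is more informative than supervision with uniquely entailed relations. Theorem 1 does not cover models that also mark the tail, including the forward-backward EpiGNN, or models with node identifiers or pair embeddings. We make no claim about gradient descent. The optimal training length is only located between linear and quadratic in the rank.

## A Path-based reasoning: Proof of Theorem 1

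Throughout this appendix, $\mathcal K$ is gluable. In Lemmas 2–5 we also assume that some anchored GNN is exact.

### A.1 A universal structure

We first build one structure in which all consistent fact sets can be realized. The construction is the standard one for existentially closed structures in positive model theory (cf. Ben-Yaacov, 2003).

An infinite set of facts is called consistent if all its finite subsets are. A *condition* $\varphi(\bar x)$ is a countable set of facts with a finite tuple $\bar x$ of distinguished entities. It *holds* at a tuple $\bar a$ of a structure if some assignment extending $\bar x\mapsto\bar a$ makes all its facts true. Conditions are closed under existential quantification, and under countable conjunction over a common tuple $\bar x$. We identify a structure with its set of true facts. The fact set $\varphi(\bar a)$ uses fresh names for the undistinguished entities.

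The *type* of $\bar a$ is the conjunction of all finite conditions that hold at $\bar a$. It is itself a condition. We write $\bar a\equiv\bar b$ if the type of $\bar a$ holds at $\bar b$.

**Lemma 1.** *There is a structure $\mathcal U$, in which $\mathsf{eq}$ is equality, with the following properties.*

*(i) A condition has a solution in $\mathcal U$ iff it is consistent. It holds at $\bar a$ iff all its finite parts do.*

*(ii) The relation $\equiv$ is an equivalence, and equivalent tuples satisfy the same conditions.*

*(iii) If $\bar a\equiv\bar b$, then for every $\bar c$ there is $\bar d$ with $\bar a\bar c\equiv\bar b\bar d$.*

*(iv) All single points are equivalent.*

*Proof.* Start from $M_0=\{\mathsf{eq}(o,o)\}$. To obtain $M_{k+1}$, well-order the pairs $(\varphi,\bar a)$, where $\varphi$ is a condition up to renaming and $\bar a$ is a tuple of entities of $M_k$. Add each $\varphi(\bar a)$ in turn if this preserves consistency, taking unions at limit steps. Let $\mathcal U$ be $\bigcup_kM_k$ with equal entities merged. Then $\mathcal U$ is consistent, and
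$$\text{if }\mathcal U\cup\varphi(\bar a)\text{ is consistent, then }\varphi\text{ holds at }\bar a. \tag{2}$$
Indeed, when $\varphi$ was considered with representatives of $\bar a$, the proposed extension mapped homomorphically to $\mathcal U\cup\varphi(\bar a)$, so it was accepted.

(i) A condition with a solution is consistent because $\mathcal U$ is. Conversely, a disjoint copy of a consistent condition can be added to $\mathcal U$ by gluability, so (2) applies. If all finite parts of $\varphi$ hold at $\bar a$, then every finite part of $\mathcal U\cup\varphi(\bar a)$ maps to $\mathcal U$, and (2) applies again.

(ii) Reflexivity and transitivity are clear. Let $\bar a\equiv\bar b$, and let the finite condition $\varphi$ hold at $\bar b$. Any finite part of $\mathcal U$, together with the equalities among $\bar a$, is a finite condition that holds at $\bar a$. It therefore holds at $\bar b$, as does $\varphi$. So $\mathcal U\cup\varphi(\bar a)$ is consistent, and $\varphi$ holds at $\bar a$ by (2). This proves symmetry. Part (i) handles infinite conditions.

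(iii) Apply (ii) to the type of $\bar a\bar c$, with the variables for $\bar c$ existentially quantified.

(iv) If a finite condition $\varphi(x)$ holds at some point, then $\mathcal U\cup\varphi(b)$ is consistent for every point $b$, by gluability. Apply (2). ∎

### A.2 Cyclic copies

The next lemma is the only place where the network is used.

**Lemma 2.** *Let $\varphi(h,t,x,x')$ be a condition, possibly with finitely many parameters from $\mathcal U$, such that $\varphi(h,t,x,x)$ has a solution. Suppose there are points $a$ and $b_i,c_i$ $(i\in\mathbb Z_k)$ with $b_0=a$ such that $\varphi(a,b_i,c_i,c_{i+1})$ holds for every $i$. Then $\varphi(h,h,x,x)$ has a solution.*

*Proof.* Parameters can be replaced by quantified variables that are required to have their type. Lemma 1(iii) then moves the resulting solution back to the original parameters. By Lemma 1(i), we may also assume that $\varphi$ is finite. By attaching fresh entities through $\mathsf{eq}$ facts, we may assume that $h,t,x,x'$ are distinct and that no fact links $x$ to $x'$.

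The fact set $\mathcal F=\varphi\cup\{\mathsf{eq}(x',x)\}$ is consistent. Take $k$ copies of $\varphi$ that share only $h$, and write $e_i$ for the $i$-th copy of $e$. Obtain $\mathcal F^0$ by adding all facts $\mathsf{eq}(x'_i,x_i)$. Obtain $\mathcal F^1$ by adding all facts $\mathsf{eq}(x'_i,x_{i+1})$ instead. Both map to $\mathcal F$, so both are consistent. They have the same entities.

By induction on the layers, the state of $e_i$ depends only on $e$, and every entity has the same state in both fact sets. The network thus gives the same answer for $\mathsf{eq}(h,t_0)$ in both. The given points solve $\mathcal F^1\cup\{\mathsf{eq}(h,t_0)\}$. By exactness, $\mathcal F^0\cup\{\mathsf{eq}(h,t_0)\}$ is consistent. It contains a copy of $\mathcal F\cup\{\mathsf{eq}(h,t)\}$, which proves the claim. ∎

### A.3 Three sets

Fix a finite tuple $\bar a$ and a class $\Omega=\{p:\bar ap\equiv\bar ap_0\}$. A set $X\subseteq\Omega$ is *definable from the point $y$* if $X=\{p:\xi(\bar a,y,p)\}$ for some condition $\xi$. We always include $p\in\Omega$ as a conjunct of $\xi$, and we write $X(y')$ for the set obtained by replacing $y$ with $y'$.

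Let $X_1,X_2,X_3$ be pairwise intersecting sets, definable from $y_1,y_2,y_3$ respectively. A *copy* of this triple consists of the sets $X_i'=X_i(y_i')$, where $\bar a\bar y'\equiv\bar a\bar y$. By Lemma 1:

- a copy has a common point iff the original triple does;
- for any $i,j$, every point of $\Omega$ lies in $X_i'\cap X_j'$ for some copy.

Write $p\to_{ij}s$ if $p\in X_i'$ and $s\in X_j'$ for some copy. This is a condition with parameters $\bar a$ only. It is reflexive on $\Omega$, and its converse is $\to_{ji}$.

**Lemma 3.** *Suppose that $c_0\to_{12}c_1\to_{12}\cdots\to_{12}c_l$, where $l\geq1$, $c_0\in X_2\cap X_3$ and $c_l\in X_1\cap X_3$. Then $X_1\cap X_2\cap X_3\neq\emptyset$.*

*Proof.* Write $\to$ for $\to_{12}$. We first move the chain into the third set, one point at a time. For $1\le j\le l$, let $P(j)$ be the following statement:

> There are a copy and a chain $c_0\to\cdots\to c_l$ with $c_0\in X_2'\cap X_3'$, $c_l\in X_1'$ and $c_j,\dots,c_l\in X_3'$.

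The hypothesis gives $P(l)$. Assume $P(j)$ with $j\ge2$, and fix a chain that witnesses it. Let $\varphi(h,t,x,x')$ say that there are a copy and points $z_j,\dots,z_l$ such that
$$t\in X_2'\cap X_3',\qquad x,z_j,\dots,z_l\in X_3',\qquad z_l\in X_1',$$
$$h\to^{\,j-1}x,\qquad x'\to z_j\to\cdots\to z_l .$$
Here $\to^{\,j-1}$ denotes a chain of $j-1$ steps. Since $\to$ is reflexive, shorter chains also qualify. A solution of $\varphi(h,h,x,x)$ gives $P(j-1)$. We check the hypotheses of Lemma 2.

1. The condition $\varphi(h,t,x,x)$ is solved by $t=c_0$ and $h=x=z_j=\dots=z_l=c_l$.
2. We have $\varphi(c_0,c_0,c_0,c_{j-1})$, using $z_i=c_i$.
3. For $1\le i\le j-1$, we have $\varphi(c_0,b,c_i,c_{i-1})$ for some $b$. Choose a copy with $c_i\in X_1'\cap X_3'$, set $z_j=\dots=z_l=c_i$, and take any $b\in X_2'\cap X_3'$.

Lemma 2 now applies with $a=c_0$ and the cyclic sequence $(c_0,c_{j-1},c_{j-2},\dots,c_1)$. This proves $P(j-1)$.

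We thus reach $P(1)$. After replacing the triple by a copy, we may assume that the whole chain lies in $X_3$, with $c_0\in X_2$ and $c_l\in X_1$. Let $\psi(h,t,x,x')$ say that $x\in X_3(h)$, and that some copy satisfies $y_3'=t$, $x\in X_1'$ and $x'\in X_2'$.

To solve $\psi(h,t,x,x)$, take $x\in X_1\cap X_2$ and $t=y_3$, and let $h$ be the third parameter of a copy whose third set contains $x$. Moreover, $\psi(y_3,y_3,c_l,c_0)$ holds. For $0\le i<l$, the arrow $c_i\to c_{i+1}$ gives $\psi(y_3,b,c_i,c_{i+1})$ for some $b$.

Lemma 2, with $a=y_3$ and the cyclic sequence $(c_l,c_0,\dots,c_{l-1})$, yields a solution of $\psi(h,h,x,x)$. This is a common point of a copy. ∎

**Lemma 4.** *Three pairwise intersecting subsets of $\Omega$, each definable from a point, have a common point.*

*Proof.* Call a pairwise intersecting triple *bad* if it has no common point. For $i\ne j$, *step $(i,j)$* replaces $X_i$ with
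$$\{p: p\to_{ij}p'\text{ for some }p'\in X_i\},$$
where the arrow is that of the current triple. The new set is again definable from $y_i$. By reflexivity, it contains the old set, and the same is true in every copy.

*Claim 1. For a bad triple, at least one of the steps $(i,j)$ and $(j,i)$ leaves it bad.*

Take $\{i,j\}=\{1,2\}$, and suppose that neither step does. Step $(1,2)$ gives $s\in X_2\cap X_3$ and $p'\in X_1$ with $s\to_{12}p'$. Step $(2,1)$ gives $p\in X_1\cap X_3$ and $s'\in X_2$ with $s'\to_{12}p$. The triple itself witnesses $p'\to_{12}s'$. Lemma 3, applied to the chain $s,p',s',p$, shows that the triple was not bad.

*Claim 2. Let $i,j,k$ be distinct. If step $(j,k)$ is made, and step $(i,j)$ is made at any later time, then the result is not bad.*

Take $(i,j,k)=(1,2,3)$. Just before step $(2,3)$, choose $p\in X_2\cap X_3$ and $s\in X_1\cap X_2$. Also fix a copy with $p\in X_1'\cap X_2'$. The triple itself witnesses $s\to_{23}p$. Since $p\in X_2'$, step $(2,3)$ puts $s$ into $X_2'$. From then on, this copy witnesses $p\to_{12}s$. Since $s\in X_1$, a later step $(1,2)$ puts $p$ into $X_1$. Then $p$ is a common point.

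Now suppose that a bad triple exists, and use Claim 1 repeatedly to make steps that keep it bad.

1. For the pair $\{1,2\}$, we may assume by symmetry that the step is $(1,2)$.
2. For the pair $\{1,3\}$, Claim 2 rules out $(3,1)$, so the step is $(1,3)$.
3. For the pair $\{2,3\}$, we may assume that the step is $(2,3)$. This is again by symmetry, as both $(1,2)$ and $(1,3)$ have been made.
4. Return to the pair $\{1,2\}$. Step $(1,2)$ is ruled out by the earlier step $(2,3)$, and step $(2,1)$ by the earlier step $(1,3)$.

This contradicts Claim 1. ∎

### A.4 Arbitrarily many sets

**Lemma 5.** *For every $\bar a$ and $\Omega$, any finite family of non-empty, pairwise intersecting subsets of $\Omega$, each definable from a point, has a common point.*

*Proof.* We use induction on the number of sets, for all $\bar a$ and $\Omega$ simultaneously. Up to three sets are covered by Lemma 4. Consider $X_0,\dots,X_d$ with $d\ge3$, where $X_i$ is definable from $y_i$. For $1\le i\le d$, put
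$$Y_i=\{p\in X_0: p\in X_i(y')\text{ for some }y'\text{ with }\bar ay_0y'\equiv\bar ay_0y_i\}.$$
This set is definable from $y_0$ and contains $X_0\cap X_i$. The $d$ sets $Y_i$ intersect pairwise by Lemma 4, so by induction they have a common point $p$.

Let $\Omega'=\{p':\bar ay_0p'\equiv\bar ay_0p\}$. This set is definable from $y_0$, and $\Omega'\subseteq X_0$. Since $p\in Y_i$, Lemma 1(iii) shows that $\Omega'$ meets $X_i$. By Lemma 4, it meets every $X_i\cap X_j$.

Finally, apply the induction hypothesis to the $d$ sets $X_i\cap\Omega'$, with the tuple $\bar ay_0$ and the class $\Omega'$. Their common point also lies in $X_0$. ∎

### A.5 Completing the proof

**(a) implies (b).** Let $\mathcal F$ be a fact set whose simple cycles are all consistent. For a word $w$, let $[w]$ be the composition of the corresponding relations of $\mathcal U$. Since single facts are consistent, Lemma 1(iv) shows that every point has a $[w]$-successor.

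We first show that $[w]$ is reflexive whenever $w$ is spelled by a closed walk in $\mathcal F$. This is trivial for the empty walk. If the walk is a simple cycle, or traverses one fact and returns along it, then its facts are consistent. So $(p,p)\in[w]$ for some $p$, and hence for all $p$ by Lemma 1(iv). Otherwise $w=ucv$, where $c$ and $uv$ are spelled by shorter closed walks. By induction, $[w]$ contains $[uv]$, which is reflexive.

We now assign points $\sigma(e)$ to the entities one at a time, maintaining the invariant
$$(\sigma(e),\sigma(f))\in[w]\quad\text{for all assigned }e,f\text{ and all walks from }e\text{ to }f\text{ in }\mathcal F\text{ spelling }w.$$
The first entity can be assigned arbitrarily. For a new entity $g$, consider the non-empty sets $\{p:(\sigma(e),p)\in[w]\}$, where $e$ is assigned and $w$ is spelled by a walk from $e$ to $g$. Each is definable from a point. The sets for $(e,w)$ and $(e',w')$ intersect, by the invariant for the walk spelling $ww'^{-1}$.

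Apply Lemma 5 with $\bar a$ empty and $\Omega=\mathcal U$. It shows that any finitely many of these sets have a common point. By Lemma 1(i), all of them do. Let $\sigma(g)$ be such a point. The invariant then holds for walks to $g$ by construction, for walks from $g$ by reversal, and for closed walks at $g$ by reflexivity.

Once all entities are assigned, the invariant for walks of length one says that $\sigma$ solves $\mathcal F$. Hence $\mathcal F$ is consistent.

**(b) implies (c).** If $q$ is excluded, then $\mathcal F\cup\{q(h,t)\}$ has an inconsistent simple cycle. Since $\mathcal F$ is consistent, this cycle contains $q(h,t)$. The rest of it is the required path, which is empty if $h=t$.

**(c) implies (a).** Let the state of $e$ after $l$ layers be the set of words spelled by walks of length at most $l$ from $h$ to $e$. After $|\mathcal E|$ layers, predict that $q$ is possible iff every word in the state of $t$ is compatible with $q$. By (W2) and (c), this anchored GNN is exact. ∎

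## B Systematic generalization: Proof of Theorem 2

Throughout this appendix, $\mathcal K$ satisfies the hypotheses of Theorem 2. By Theorem 1, it has properties (b) and (c) of that theorem.

### B.1 Frames

**Lemma 6.** *The number $N$ of maximal cliques is at most $n$. Every family of pairwise conflicting cliques has at most $N$ members.*

*Proof.* Distinct maximal cliques conflict. Given finitely many of them, choose finite non-empty subcliques that still conflict pairwise. Represent each subclique by otherwise disjoint paths from $h$ to $t$, one for each word. Every simple cycle in such a fact set consists of two of these paths, so the fact set is consistent by Theorem 1(b). The union of any two of these fact sets is inconsistent. Hence $N\le n$.

For the second statement, note that conflicting cliques extend to distinct maximal cliques. ∎

**Lemma 7.** *The predictions of a frame with $m$ members are computed by an EpiGNN of dimension $m+2|\mathcal R|$, with either pooling operator.*

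*Proof.* Use the coordinates $1,\dots,m$, which are the designated ones, and one auxiliary coordinate $\hat r$ for each $r\in\Sigma$. Let $\mathbf r$ be uniform on $(1\cdot r)\cup\{\hat r\}$. Let $\mathbf a_{1j}$ be the $j$-th unit vector. For $2\le i\le m$, let $\mathbf a_{i\hat r}$ be uniform on $(i\cdot r)\cup\{\hat r\}$. Let all remaining vectors $\mathbf a_{ij}$ be supported on auxiliary coordinates.

If $S$ is the set of designated coordinates on which $\mathbf f$ is positive, then the corresponding set for the message along $f\xrightarrow{r}e$ is $S\cdot r$. Both pooling operators intersect supports. The supports on the designated coordinates therefore evolve according to (1), and the read-out tests whether $S_t$ meets $1\cdot q$. ∎

We will use two further facts about frames.

- **(F1)** We have $i\in1\cdot q$ iff $C_i\cup\{q\}$ is a clique. One direction holds because $\varepsilon\in C_1$. For the other, let $u\in C_1$ and $v\in C_i$. We have $u\sim\varepsilon$, and $q\sim v$ gives $\varepsilon\sim vq^{-1}$. By (W3) and (W1), $uq\sim v$.
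- **(F2)** For $i\ne1$, the clique $C_i$ conflicts with $\{\varepsilon\}$. Otherwise, $C_1\cup C_i$ would be a clique by (W3).

### B.2 Every mistake reveals a new primitive relation

**Lemma 8.** *If a frame with $m$ members makes a wrong prediction on an instance $(\mathcal F,h,t)$, then there is a frame with $m+1$ members. It can be found in time polynomial in $|\mathcal R|$ and the sizes of the frame and the instance, using labels of paths and of subsets of $\mathcal F$.*

*Proof.* Let $q$ be a wrongly classified relation.

*Case 1: $q$ is excluded but is predicted to be possible.*

Delete facts from $\mathcal F$ for as long as $q$ remains excluded. By Theorem 1(c), what remains is a simple path
$$h=e_0\xrightarrow{r_1}e_1\xrightarrow{r_2}\cdots\xrightarrow{r_k}e_k=t,\qquad r_1\cdots r_k\not\sim q.$$
Consider the fixpoint of (1) on the original instance. Choose $i_k\in S_t\cap(1\cdot q)$. Going backwards, choose $i_{s-1}\in S_{e_{s-1}}$ with $i_s\in i_{s-1}\cdot r_s$. Then $i_0=1$.

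Put $v_s=qr_k^{-1}\cdots r_{s+1}^{-1}$. The set $C_{i_s}\cup\{v_s\}$ is a clique for $s=k$, by (F1). It is not a clique for $s=0$, since $\varepsilon\not\sim v_0$. Choose $s$ such that it is a clique at $s$ but not at $s-1$. As $v_{s-1}=v_sr_s^{-1}$, (W1) shows that $C_{i_{s-1}}r_s$ conflicts with $\{v_s\}$. Replace $C_{i_s}$ by the two cliques
$$C_{i_s}\cup\{v_s\}\qquad\text{and}\qquad C_{i_s}\cup C_{i_{s-1}}r_s .$$
They conflict with each other and with all other members of the frame.

*Case 2: $q$ is possible but is predicted to be excluded.*

Run (1) again. For every $i\notin S_e$, we try to maintain a *witness*: a word $u_{e,i}$, spelled by a walk from $h$ to $e$, such that $\{u_{e,i}\}$ conflicts with $C_i$. Initially we can take $u_{h,i}=\varepsilon$, by (F2).

Suppose that $i$ is removed from $S_e$ because $i\notin S_f\cdot r$ for some edge $f\xrightarrow{r}e$. The set $U=\{u_{f,j}:j\notin S_f\}$ is a clique by (W2). If $\{ur\}$ conflicts with $C_i$ for some $u\in U$, we put $u_{e,i}=ur$.

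Otherwise, $D=U\cup C_ir^{-1}$ is a clique by (W1). It conflicts with every $C_j$:

- for $j\notin S_f$, because it contains $u_{f,j}$;
- for $j\in S_f$, because $i\notin j\cdot r$, which by (W1) means that $C_j$ conflicts with $C_ir^{-1}$.

In this event, we add $D$ to the frame and stop.

If the run ends with all witnesses in place, let $D=\{u_{t,i}:i\notin S_t\}\cup\{q\}$. This is a clique by (W2), because $\mathcal F\cup\{q(h,t)\}$ is consistent. For $i\notin S_t$, it conflicts with $C_i$ through the witness. For $i\in S_t$, the prediction gives $i\notin1\cdot q$, so it conflicts with $C_i$ by (F1). We again add $D$ to the frame.

The iteration (1) has at most $m|\mathcal E|$ rounds that change a set, and each compatibility test uses one path label. Both cases therefore take polynomial time. ∎

By Lemmas 6 and 8, **every frame with $N$ members is exact.**

### B.3 Short words separate the primitive relations

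**Lemma 9.** *Any two distinct maximal cliques $A,B$ contain words $u\in A$ and $v\in B$ of length at most $n^2-n$ with $u\not\sim v$.*

*Proof.* For maximal cliques, write $B'\xrightarrow{r}B$ if $B'r\subseteq B$. For every clique $U$,
$$Ur\subseteq B\quad\text{iff}\quad U\subseteq B'\text{ for some }B'\xrightarrow{r}B. \tag{3}$$
The implication from right to left is immediate. Conversely, if $Ur\subseteq B$, then $U\cup Br^{-1}$ is a clique by (W1). Extend it to a maximal clique $B'$. Every word of $B'r$ is compatible with all of $B$, so it belongs to $B$ by maximality.

Let $A_l$ be the set of words in $A$ of length at most $l$. Applying (3) to single words gives
$$A_{l+1}=A_0\cup\bigcup_{r\in\Sigma}\ \bigcup_{A'\xrightarrow{r}A}A'_l\,r .$$
Let $Z_l$ be the set of pairs $(A,B)$ of maximal cliques with $A_l\subseteq B$. Applying (3) with $U=A'_l$, we find that $(A,B)\in Z_{l+1}$ iff

- $(A,B)\in Z_0$, and
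- for every $r$ and every $A'\xrightarrow{r}A$, there is some $B'\xrightarrow{r}B$ with $(A',B')\in Z_l$.

Thus $Z_{l+1}$ is obtained from $Z_l$ by a rule that does not depend on $l$. The decreasing sequence $Z_0\supseteq Z_1\supseteq\cdots$ is therefore constant from its first repetition onwards. Its intersection is the diagonal, and there are at most $n^2-n$ off-diagonal pairs. Hence $Z_\ell$ is the diagonal for $\ell=n^2-n$.

If $A_\ell\cup B_\ell$ were a clique, then any maximal clique containing it would equal both $A$ and $B$. So $A_\ell$ and $B_\ell$ conflict whenever $A\neq B$. ∎

### B.4 Completing the proof

**Parts (a) and (b).** Let $P$ be a finite set of words that contains $\varepsilon$. Suppose that we know the labels of the paths spelling $uv^{-1}$ and $urv^{-1}$, for all $u,v\in P$ and $r\in\Sigma$. The cliques that are maximal within $P$ form a frame, and these labels determine all its sets $i\cdot r$.

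This frame can be computed in polynomial time by adding the words one at a time. When $u$ is added, every new maximal clique is either an old one or has the form $\{u\}\cup\{v\in C:v\sim u\}$ for an old one $C$. By Lemma 6, there are at most $N$ of them at each stage.

Suppose that $P$ contains a pair of words as in Lemma 9 for every two distinct maximal cliques. Then the sets $A\cap P$ conflict pairwise and extend to $N$ distinct maximal cliques within $P$. The frame has $N$ members and is thus exact. Lemma 7 converts it into an exact EpiGNN of dimension at most $n+2|\mathcal R|$.

For (a), let $P$ consist of all words of length at most $n^2-n$. The required paths have length at most $2(n^2-n)+1\le2n^2$. For (b), keep only $\varepsilon$ and one pair from Lemma 9 for every two maximal cliques. Then $|P|\le1+N(N-1)\le n^2$, so at most $(2|\mathcal R|+1)n^4$ paths are used.

**Part (c).** Start from the frame whose only member is $\{\varepsilon\}$, and predict with the EpiGNN of Lemma 7. After each mistake, apply Lemma 8. Then prune the frame, keeping $\varepsilon\in C_1$ and one incompatible pair of words for every two members.

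Each mistake adds one member, so Lemma 6 allows at most $n-1$ mistakes. After pruning, every member has at most $n$ words. A word introduced by Lemma 8 either extends an existing word by one letter or has length at most $n|\mathcal E|+1$. The frame therefore remains of polynomial size, and both prediction and updating take polynomial time. ∎
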